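# A Cubic Law for One-Layer Approximations of Orbit Embedding Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally invariant features are commonly computed by projecting the input onto transformed templates, applying a nonlinearity, and pooling. We study how many transformed templates are needed to approximate, within $\varepsilon$, the Gaussian kernel averaged over a distribution of orthogonal transformations of $\mathbb R^d$. Up to logarithms, the guarantee of Raj et al. uses $d^2/\varepsilon^4$, and a permutation example with $d\ge\varepsilon^{-2}$ shows that their construction needs that many. Drawing the transformations afresh for each template lowers the count to $O(d\log(2+R)/\varepsilon^3)$ on the ball of radius $R$.

Our main result is that the exponent 3 is optimal. For $d\ge64\log(1/\varepsilon)$ and $R\ge7\sqrt{\log(1/\varepsilon)}$, there is a group for which every one-layer feature map, with arbitrary templates, nonlinearities and linear pooling, needs $\Omega(d/(\varepsilon^3\log^4(1/\varepsilon)))$ templates. For Fourier features with root-mean-square error $\varepsilon$ at every pair of points of $\mathbb R^d$, the optimal count is $\Theta(\varepsilon^{-3})$ whenever the group fixes a nonzero vector and the distribution has no atoms.

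## 1 Introduction

A standard way to make a representation insensitive to a family of transformations is to average over them. Applied to a kernel, this gives the Haar integration kernels [13]. Applied to features, it gives the modules of Anselmi et al. [4] and Mroueh et al. [17], which correlate the input with transformed copies of a few *templates* and pool the nonlinear responses. The natural size of such a module is the total number of transformed templates. This is the number of its hidden units, and we call it the *width*.

Raj et al. [20] allowed the average to be taken under any distribution $q$ on a group $G$, so that invariance can be local. They embed the resulting distribution on each orbit into a reproducing kernel Hilbert space, and approximate the inner products of the embeddings with $s$ random Fourier templates [18] and $r$ sampled group elements. Their uniform error bound asks for both $r$ and $s$ to be of order $d/\varepsilon^2$, up to logarithms. The width $rs$ is therefore the square of what the Gaussian kernel alone requires. They leave open how far the number of transformations can be reduced. Mroueh et al. had similarly asked what better templates could achieve.

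One might expect invariance to be free. The averaged kernel is an expectation of bounded terms, and it has an unbiased estimator with about $d/\varepsilon^2$ templates. That estimator, however, is not the inner product of a feature map with itself. We show that a one-layer feature map must in general pay a further factor of about $1/\varepsilon$, and that this factor suffices. The rank of the kernel matrix cannot detect the extra cost, since output dimension about $d/\varepsilon^2$ is always enough.

**Contributions:** All results concern the Gaussian base kernel and orthogonal actions. Write $L=\log(1/\varepsilon)$.

- We prove a lower bound for all one-layer feature maps, including Fourier, Nyström and histogram features with optimized templates and pooling weights (Theorem 3.4). It applies when the group fixes a large subspace and disperses another. For $d\ge64L$, it places the worst-case width on the ball of radius $7\sqrt L$ between $cd/(\varepsilon^3L^4)$ and $Cd\log L/\varepsilon^3$ (Corollary 3.5).
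- For Fourier features and pointwise moment error on $\mathbb R^d$, we find the optimal width up to universal constants, provided $G$ fixes a nonzero vector and $q$ is atomless or uniform on a finite set (Theorem 3.3).
- The upper bounds come from giving each template its own group samples (Theorem 3.1). For a local distribution on permutations and $d\ge\varepsilon^{-2}$, a sample shared by all templates must have $\Omega(d/\varepsilon^2)$ elements, even with optimized elements and nonnegative weights (Theorem 3.6).

## 2 Formulation

Let $G$ be a closed subgroup of $O(d)$ and $q$ a Borel probability measure on $G$. The symbols $g,g'$ denote independent draws from $q$. We write $B_R$ and $\mathbb S_R$ for the ball and the sphere of radius $R$ about the origin. Throughout, $0<\varepsilon\le1/200$, $L=\log(1/\varepsilon)$, and $c,C$ are positive universal constants whose values may change.

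### 2.1 Orbit embedding kernels

The base kernel is $k(x,y)=e^{-\|x-y\|^2/2}$. Other bandwidths follow by rescaling. The orbit embedding of [20] is $\mu(x)=\mathbb E\,k(gx,\cdot)$, and its kernel is
$$K(x,y)=\langle\mu(x),\mu(y)\rangle=\mathbb E\,k(gx,g'y).$$
We write $K_\nu$ when $q$ is replaced by another distribution $\nu$.

Two kinds of input will matter. The *fixed vectors* form the subspace
$$U_0=\{u: gu=u\text{ for all }g\in G\},\qquad d_0=\dim U_0 .$$
Constant images under cyclic shifts and radial images under rotations are examples. At the other extreme, a subspace $V\perp U_0$ is *$\theta$-dispersed* if
$$\Pr\big[\|gv-g'v\|<\|v\|\big]\le\theta\qquad\text{for all }v\in V .$$

### 2.2 One-layer feature maps

Let $\mathcal H$ be a separable real Hilbert space. A *one-layer feature map of width $M$* has the form
$$\psi(x)=\sum_{l=1}^M F_l\big(\langle w_l,x\rangle,\|x\|\big),\tag{1}$$
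where $w_l\in\mathbb R^d$, and each $F_l:\mathbb R^2\to\mathcal H$ is Borel and bounded on bounded sets. It is a *Fourier map* if
$$\psi(x)=\sum_{l=1}^M\big(a_l\cos\langle w_l,x\rangle+b_l\sin\langle w_l,x\rangle\big),\qquad a_l,b_l\in\mathcal H .$$
We identify $\mathbb C^s$ with $\mathbb R^{2s}$. This replaces complex inner products by their real parts, which can only reduce the error.

A *random* map of width $M$ is jointly measurable in $x$ and a random seed, and has the form (1) for every seed. For an integer $p\ge1$ we put
$$\operatorname{err}_p(\psi;X)=\sup_{x,y\in X}\Big(\mathbb E\,\big|\langle\psi(x),\psi(y)\rangle-K(x,y)\big|^{2p}\Big)^{1/(2p)} .$$
Thus $\operatorname{err}_1$ is the root-mean-square error at the worst pair. For a deterministic map, every $\operatorname{err}_p$ equals the *uniform error* on $X$.

Draw $\omega_j\sim N(0,I_d)$ and $g_i,g_{ij}\sim q$, all independently. The features of [20], and their variant with independent group samples, are
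$$\psi_{RF}(x)=\frac1{r\sqrt s}\Big(\sum_{i=1}^re^{-\mathrm i\langle\omega_j,g_ix\rangle}\Big)_{j\le s},\qquad
\psi_{\rm ind}(x)=\frac1{r\sqrt s}\Big(\sum_{i=1}^re^{-\mathrm i\langle\omega_j,g_{ij}x\rangle}\Big)_{j\le s}.$$
Both are Fourier maps of width $rs$.

Our lower bounds on width use accuracy only through the following properties.

**Lemma 2.1.** *Suppose $\operatorname{err}_p(\psi;X)\le\varepsilon$.*

*(a) For $x,y\in X$, we have $\mathbb E\|\psi(x)-\psi(y)\|^2\le\|x-y\|^2+4\varepsilon$.*

*(b) If $u\in U_0$ and $u+v\in X$, then $\mathbb E\|\psi(u+v)\|^2\le\mathbb E\,e^{-\|gv-g'v\|^2/2}+\varepsilon$.*

*(c) Let $u,u'$ be i.i.d. in $X\cap U_0$ and independent of $\psi$, with $\Pr[\|u-u'\|<\sqrt{2L}]\le\varepsilon^{2p}$. Then*
$$\mathbb E\|\psi(u)\|^2\ge1-\varepsilon,\qquad\mathbb E\langle\psi(u),\psi(u')\rangle^{2p}\le(3\varepsilon)^{2p}.$$

*Proof.* See Appendix.

**Remarks:**

**(1)** The model (1) charges only for templates. The output dimension, the size of the weights and the number of nonlinearities per template are unrestricted. Any linear pooling can be absorbed into the $F_l$.

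**(2)** The histogram features of [4, 17] have width $rs$ for any number of bins. So do the Nyström features of [20], because $k(gx,z)$ is a function of $\langle g^\top z,x\rangle$ and $\|x\|$.

## 3 Theory

Theorem 3.1 gives the upper bound. Theorem 3.3 matches it for Fourier maps, and shows the mechanism of the lower bound in its simplest form. Theorem 3.4, our main result, removes the restriction on the nonlinearity. Theorem 3.6 returns to shared group samples.

### 3.1 Uniform Convergence

**Theorem 3.1 (Independent group samples).** *For every $G$, $q$ and $p$,*
$$\operatorname{err}_p(\psi_{\rm ind};\mathbb R^d)\le\frac1r+C\sqrt{\frac ps}.$$
*For $R>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{x,y\in B_R}\big|\langle\psi_{\rm ind}(x),\psi_{\rm ind}(y)\rangle-K(x,y)\big|\le\frac1r+C\sqrt{\frac{d\log(2+R)+\log(1/\delta)}s}.$$
*If $q$ is supported on $N$ elements, pooling over them with their exact weights gives a Fourier map of width $Ns$ that satisfies both bounds without the term $1/r$.*

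*Proof.* See Appendix.

Thus $r=\lceil2/\varepsilon\rceil$ suffices in every dimension. The remaining bias disappears if $x$ and $y$ are transformed independently. The estimator
$$\frac1s\sum_{j=1}^s\cos\langle\omega_j,g_jx-g_j'y\rangle\tag{2}$$
reaches uniform error $\varepsilon$ with $O(d\log(2+R)/\varepsilon^2)$ templates, by the same proof. It can be symmetrized, but it need not be positive semidefinite.

### 3.2 Lower Bounds for Fourier Features

On fixed vectors $K$ is the plain Gaussian kernel, which needs about $\varepsilon^{-2}$ dimensions. At a point with a widely spread orbit, $K(x,x)$ is nearly zero, so the whole vector $\psi(x)$ has squared norm $O(\varepsilon)$. We can therefore stack about $1/\varepsilon$ translates of $\psi$ so that, where one is large, all the others together are small. Translating the input does not change the templates. The same $M$ templates must then supply $1/\varepsilon$ nearly orthogonal copies of the Gaussian kernel.

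The copies interfere at a constant level, far above $\varepsilon$, so a rank bound does not apply directly. The next lemma is a version of the tensor power bounds of Welch [26] and Alon [2] that tolerates this interference. Let $J_j:\mathcal H\to\mathcal H^n$ be the inclusion of the $j$-th block.

**Lemma 3.2.** *Let $u,u'$ be i.i.d. elements of a measurable space $\mathcal U$. For $j\le n$, let $f_j:\mathcal U\to\mathcal H$ and $h_j:\mathcal U\to\mathcal H^n$ be random maps whose seed is independent of $(u,u')$. Assume that for each seed the maps are bounded, and all values of $h_1,\dots,h_n$ lie in one subspace of dimension at most $D$. Suppose that for every $j$,*
$$\mathbb E\|J_jf_j(u)-h_j(u)\|^2\le\mathbb E\|f_j(u)\|^2-\tfrac12<\infty,\qquad\mathbb E\langle f_j(u),f_j(u')\rangle^{2p}\le(3\varepsilon)^{2p}.$$
*Then $D\ge np/(100\varepsilon^2)$.*

*Proof.* See Appendix.

**Theorem 3.3 (Fourier maps).** *Suppose $d_0\ge1$, and let $\theta_0=\Pr[g=g']$. Every random Fourier map with $\operatorname{err}_p(\psi;\mathbb R^d)\le\varepsilon$ has width*
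$$M\ge\frac p{800\,(\theta_0+2\varepsilon)\,\varepsilon^2}.$$
*Consequently, the least such width is $\Theta(p/\varepsilon^3)$ if $q$ has no atoms, and $\Theta(p\min\{N,1/\varepsilon\}/\varepsilon^2)$ if $q$ is uniform on $N$ elements. The constants are universal.*

*Proof.* See Appendix.

### 3.3 Lower Bounds for Arbitrary Nonlinearities

Two obstacles arise for general maps. Translations change $\|x\|$, and the translates of one nonlinearity may span an infinite-dimensional space. We overcome the first by pairing each translation with a compensating move among the fixed vectors. For the second, we show that the stacked map inherits an approximate Lipschitz bound from the kernel. It can then be approximated by a polynomial of low degree in which each template contributes few coefficients, however irregular the individual $F_l$ are.

**Theorem 3.4 (One-layer maps).** *Suppose that $d_0\ge32pL$ and that there is a $\theta$-dispersed subspace of dimension $\lceil8L\rceil$. Let $R\ge7\sqrt L$. Every random one-layer map with $\operatorname{err}_p(\psi;\mathbb S_R)\le\varepsilon$ has width*
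$$M\ge\frac{c\,p}{(\theta+\varepsilon)\,\varepsilon^2L^3}.$$
*In particular, under these assumptions with $p=1$, every one-layer map with uniform error at most $\varepsilon$ on $\mathbb S_R$ has width*
$$M\ge\frac{c\,d_0}{(\theta+\varepsilon)\,\varepsilon^2L^4}.$$

*Proof.* See Appendix.

Let $M^*(d,R,\varepsilon)$ be the least $M$ such that every pair $(G,q)$ admits a one-layer map of width $M$ with uniform error at most $\varepsilon$ on $B_R$.

**Corollary 3.5 (Cubic law).** *For $d\ge64L$ and $R\ge7\sqrt L$,*
$$\frac{c\,d}{\varepsilon^3L^4}\le M^*(d,R,\varepsilon)\le\frac{C\,d\log(2+R)}{\varepsilon^3}.$$

*Proof.* See Appendix.

### 3.4 Lower Bounds for Shared Group Samples

**Theorem 3.6 (Shared samples).** *Let $\varepsilon$ be smaller than a universal constant, and let $d\ge\varepsilon^{-2}$. Let $G$ be the group of coordinate permutations. Let $q$ put mass $3/4$ on the identity and spread the rest uniformly over the transpositions.*

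*(a) If a probability measure $\hat q$ on $G$ satisfies $|K_{\hat q}-K|\le\varepsilon$ on $B_{d^2}\times B_{d^2}$, then its support has at least $cd/\varepsilon^2$ elements.*

*(b) If $\psi_{RF}$ has expected uniform error at most $\varepsilon$ on $B_{d^2}$, then $r\ge cd/\varepsilon^2$ and $s\ge cd/(\varepsilon^2L)$.*

*Proof.* See Appendix.

Both sample sizes in [20, Theorem 3.1] are therefore necessary for $\psi_{RF}$, up to logarithms. On the same example, $\psi_{\rm ind}$ needs only width $O(d\log d/\varepsilon^3)$.

## 4 Examples

### 4.1 Rotated images

Represent an image by $b$ concentric rings of $N$ pixels each, and let $G$ consist of the rotations by multiples of $2\pi/N$. The fixed vectors are the radial images, so $d_0=b$.

Consider $V=\{(e_1-\mathbf 1/N)\otimes a:a\in\mathbb R^b\}$. For $v\in V$ and $g\ne g'$ we have $\|gv-g'v\|=\sqrt2\|a\|\ge\|v\|$. Hence $V$ is $\theta$-dispersed with $\theta=\Pr[g=g']$. A discretized von Mises law of concentration $\kappa$ has $\theta\le e^{2\kappa}/N$.

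Fix $\kappa$, and let $b\ge32L$ and $R\ge7\sqrt L$. By Theorems 3.1 and 3.4, the least width of a one-layer map with $\operatorname{err}_1(\psi;\mathbb S_R)\le\varepsilon$ is
$$\min\{N,1/\varepsilon\}\,\varepsilon^{-2}$$
up to a factor $O(L^3)$.

### 4.2 Sets of vectors

Let $G$ permute $N$ vectors in $\mathbb R^b$, with $N$ even and $q$ uniform. Again $d_0=b$. Take $V=\xi\otimes\mathbb R^b$, where $\xi\in\{\pm1\}^N$ has zero sum.

For nonzero $v\in V$, the event $\|gv-g'v\|<\|v\|$ means $\langle g\xi,g'\xi\rangle>N/2$. Equivalently, $N/2$ entries of $\xi$ drawn without replacement sum to more than $N/4$. By Hoeffding's inequality [14], this has probability at most $e^{-N/16}$.

Take the least even $N\ge16L$ and any $b\ge32L$, so that $d=Nb$. For $R\ge7\sqrt L$, uniform error $\varepsilon$ on $\mathbb S_R$ then requires width $cd/(\varepsilon^3L^5)$.

## 5 Related Work

**Invariant Kernels and Features.** The closest results are the upper bounds of Raj et al. [20] and Mroueh et al. [17], both of which share one group sample among all templates. Dao et al. [9] use pooled Fourier features as a substitute for data augmentation. The statistical gains from invariance are quantified in [6, 16]. Tahmasebi and Weber [23] show that $O(\log|G|/\varepsilon)$ elements approximately enforce invariance under a finite group; see also [24]. Their target is the uniform average over the group, and their cost counts group elements rather than hidden units.

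**Kernel Approximation.** The chaining step in Theorem 3.1 follows Sriperumbudur and Szabó [21]. The balance between a bias $1/r$ and a fluctuation $1/\sqrt s$ is familiar from nested Monte Carlo [12, 19]. There, multilevel methods can reduce a cost of $\varepsilon^{-3}$ to $\varepsilon^{-2}$ through signed corrections [11]. Theorem 3.4 rules out such a saving for one-layer feature maps.

Chen and Phillips [7] and Mahabadi, Silwal and Wagner [15] prove lower bounds on the output dimension for the Gaussian kernel, the latter using Alon's theorem [2]. These bounds scale as $\varepsilon^{-2}$ up to logarithms. We know of no earlier lower bound that exhibits the additional factor $1/\varepsilon$ for invariant kernels.

**Proof Techniques.** The tensor power argument in Lemma 3.2 goes back to [2, 26]. Daniely [8] used spherical harmonics to bound the width of shallow networks, exploiting the fact that a ridge function occupies one direction in each degree. The last step of Theorem 3.6(a) is a form of the known $d/\varepsilon^2$ obstruction to cut sparsification [1, 3]. Our contribution there is the reduction from kernel approximation.

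## 6 Concluding Remarks

In the worst case, and up to the logarithmic factors in Corollary 3.5, Fourier features with independent group samples are the narrowest one-layer approximations of Gaussian orbit embedding kernels.

The lower bounds concern width and kernel error. They do not bound excess risk, nor the running time of structured transforms. They also rely on fixed vectors, so they leave room for savings on data that stays far from them. It remains open whether the powers of $L$ in Theorem 3.4 can be removed, and whether a network with two nonlinear layers can attain size $\varepsilon^{-2}$.

# Appendix

Besides the inequalities of Hoeffding, McDiarmid and Khintchine, we use three standard facts.

**(F1)** [5, Lemma 2.2] If $z$ is uniform on the sphere of radius $\rho$ in $\mathbb R^m$ and $z_0$ lies on that sphere, then $\Pr[\|z-z_0\|<\rho]\le e^{-m/8}$.

**(F2)** [22, Chapter IV, §2] On a sphere, the orthogonal projection onto spherical harmonics of degree less than $\ell$ has an integral kernel that is a polynomial of degree less than $\ell$ in $\langle u,u'\rangle$. For $0\le t<1$, the Poisson kernel with parameter $t$ is a symmetric Markov kernel that multiplies harmonics of degree $i$ by $t^i$.

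**(F3)** [10; 25, §§2.2–2.3] Let $Z_1,\dots,Z_s$ be i.i.d. continuous random functions from a compact metric space to $[-1,1]$. Let $\mathcal N(t)$ be the covering number of that space at radius $t$ in the pseudometric $\varrho(z,z')=(s^{-1}\sum_j|Z_j(z)-Z_j(z')|^2)^{1/2}$. Then
$$\mathbb E\sup_z\Big|\frac1s\sum_j\big(Z_j(z)-\mathbb EZ_j(z)\big)\Big|\le\frac C{\sqrt s}\Big(1+\mathbb E\int_0^1\sqrt{\log\mathcal N(2t)}\,dt\Big).$$

### Proof of Lemma 2.1

The hypothesis implies $|\mathbb E\langle\psi(x),\psi(y)\rangle-K(x,y)|\le\varepsilon$ on $X\times X$. By Jensen's inequality,
$$\|\mu(x)-\mu(y)\|^2\le\mathbb E\|k(gx,\cdot)-k(gy,\cdot)\|^2=2-2k(x,y)\le\|x-y\|^2,$$
which gives (a). Part (b) follows from $g(u+v)-g'(u+v)=gv-g'v$.

For fixed vectors, $K(u,u)=1$ and
$$0\le K(u,u')=k(u,u')\le\varepsilon+\mathbf 1\{\|u-u'\|<\sqrt{2L}\}.$$
So $K(u,u')$ has $L^{2p}$ norm at most $2\varepsilon$, and Minkowski's inequality gives (c). ∎

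### Proof of Theorem 3.1

We have $\langle\psi_{\rm ind}(x),\psi_{\rm ind}(y)\rangle=s^{-1}\sum_jZ_j(x,y)$, where the functions
$$Z_j(x,y)=\frac1{r^2}\sum_{i,i'}\cos\langle\omega_j,g_{ij}x-g_{i'j}y\rangle$$
are i.i.d. with values in $[-1,1]$.

**Bounding the bias.** Terms with $i\ne i'$ have mean $K(x,y)$, and terms with $i=i'$ have mean $k(x,y)$. Hence $|\mathbb EZ_j-K|=|k-K|/r\le1/r$. Integrating Hoeffding's tail bound gives the first claim.

**Bounding the fluctuation.** Put $w_{ij}=g_{ij}^\top\omega_j$ and $\Gamma=(rs)^{-1}\sum_{i,j}w_{ij}w_{ij}^\top$, so that $\mathbb E\operatorname{tr}\Gamma=d$. Since cosine is 1-Lipschitz, the Cauchy–Schwarz inequality gives
$$\varrho\big((x,y),(x',y')\big)\le\|\Gamma^{1/2}(x-x')\|+\|\Gamma^{1/2}(y-y')\|.$$
Comparing support functions shows that $\Gamma^{1/2}B_R+B_{t/2}\subset(2R^2\Gamma+t^2I/2)^{1/2}B_1$. By a volume comparison, a maximal $t$-separated subset of $\Gamma^{1/2}B_R$ has at most $\det(2I+8R^2\Gamma/t^2)^{1/2}$ points. The AM–GM inequality now yields, on $B_R\times B_R$,
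$$\log\mathcal N(2t)\le d\log\Big(2+\frac{8R^2\operatorname{tr}\Gamma}{dt^2}\Big).$$
By (F3) and Jensen's inequality, the expected supremum of the fluctuation is at most $C\sqrt{d\log(2+R)/s}$. Changing one $Z_j$ changes the supremum by at most $2/s$, so McDiarmid's inequality gives the second claim.

For exact pooling, replace the averages over $i$ and $i'$ by averages under $q$. For the estimator (2), take $\Gamma=s^{-1}\sum_j(w_jw_j^\top+w_j'w_j'^\top)$ with $w_j=g_j^\top\omega_j$ and $w_j'=g_j'^\top\omega_j$. In both cases the bias vanishes and the rest of the argument changes only in its constants. ∎

### Proof of Lemma 3.2

Fix the seed, and let $P$ be the orthogonal projection onto a subspace of dimension at most $D$ that contains all values of the $h_j$. Put
$$A_j=J_j^*PJ_j,\qquad\tau_j=\operatorname{tr}A_j,\qquad\sigma_j=\big(\mathbb E_{u,u'}\langle f_j(u),f_j(u')\rangle^{2p}\big)^{1/(2p)}.$$
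Then $0\preceq A_j\preceq I$ and $\sum_j\tau_j=\operatorname{tr}P\le D$. Since $h_j(u)$ lies in the range of $P$,
$$\|f_j(u)\|^2-\|J_jf_j(u)-h_j(u)\|^2\le\|PJ_jf_j(u)\|^2=\langle f_j(u),A_jf_j(u)\rangle.\tag{3}$$

**Bounding one block.** Drop the index $j$. We claim that
$$\mathbb E_u\langle f,Af\rangle\le\sigma\sqrt{e(1+\tau/p)}.\tag{4}$$
We may assume $\tau>0$. Let $\Sigma$ be the second moment operator of $f(u)^{\otimes p}$ on the symmetric tensor power $\mathrm{Sym}^p\mathcal H$. Its Hilbert–Schmidt norm is $\sigma^p$. Let $A^{(p)}$ be the restriction of $A^{\otimes p}$ to $\mathrm{Sym}^p\mathcal H$. By the Jensen and Cauchy–Schwarz inequalities,
$$\big(\mathbb E_u\langle f,Af\rangle\big)^p\le\mathbb E_u\langle f,Af\rangle^p=\operatorname{tr}(\Sigma A^{(p)})\le\sigma^p\|A^{(p)}\|_{HS}.$$
Let $\lambda_i\in(0,1]$ be the nonzero eigenvalues of $A$. Those of $A^{(p)}$ are the monomials $\lambda^\alpha$ with $|\alpha|=p$, one for each multi-index. For $0<t<1$, Bernoulli's inequality $1-t\lambda_i\ge(1-t)^{\lambda_i}$ gives
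$$\|A^{(p)}\|_{HS}^2\le\sum_{|\alpha|=p}\lambda^\alpha\le t^{-p}\prod_i(1-t\lambda_i)^{-1}\le t^{-p}(1-t)^{-\tau}.$$
At $t=p/(p+\tau)$ the right side is at most $(1+\tau/p)^pe^p$. This proves (4).

**Summing over blocks.** By (4), Cauchy–Schwarz and the power mean inequality,
$$\frac1n\sum_j\mathbb E_u\langle f_j,A_jf_j\rangle\le\sqrt{e\Big(1+\frac D{np}\Big)}\,\Big(\frac1n\sum_j\sigma_j^{2p}\Big)^{1/(2p)}.$$
Bound the left side from below by (3), and then average over the seed. Jensen's inequality and the hypotheses give
$$\frac12\le3\varepsilon\sqrt{e\Big(1+\frac D{np}\Big)}.$$
As $36e<98$ and $\varepsilon\le1/200$, we obtain $D/(np)\ge1/(98\varepsilon^2)-1\ge1/(100\varepsilon^2)$. ∎

### Proof of Theorem 3.3

For $g\ne g'$, the null space of $g-g'$ has Lebesgue measure zero. By Fubini's theorem, some $v$ satisfies $\Pr[gv=g'v]=\theta_0$. The function $\mathbb E\,e^{-t^2\|gv-g'v\|^2/2}$ decreases to $\theta_0$ as $|t|\to\infty$. After rescaling $v$, Lemma 2.1(b) therefore gives
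$$\mathbb E\|\psi(u+iv)\|^2\le\theta_0+2\varepsilon\qquad\text{for all }u\in U_0\text{ and all integers }i\ne0.\tag{5}$$

Let $n=\lceil1/(4(\theta_0+2\varepsilon))\rceil$, and define
$$\Psi(x)=\big(\psi(x-v),\dots,\psi(x-nv)\big)\in\mathcal H^n.$$
By the addition formulas, $\Psi$ is a Fourier map with the same $M$ templates as $\psi$. For each seed, its values lie in a subspace of dimension at most $2M$.

Let $u$ be uniform on a finite set of at least $\varepsilon^{-2p}$ fixed vectors at mutual distance at least $\sqrt{2L}$. Set $f_j(u)=\psi(u)$ and $h_j(u)=\Psi(u+jv)$. The $j$-th block of $h_j(u)$ is $f_j(u)$, so (5) gives
$$\mathbb E\|J_jf_j(u)-h_j(u)\|^2\le(n-1)(\theta_0+2\varepsilon)\le\tfrac14.$$
Together with Lemma 2.1(c), this verifies the hypotheses of Lemma 3.2. Hence $2M\ge np/(100\varepsilon^2)$, which implies the stated bound.

Finally, $\theta_0=0$ for atomless $q$, and $\theta_0=1/N$ for $q$ uniform on $N$ elements. Theorem 3.1 supplies the matching upper bounds. ∎

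### Proof of Theorem 3.4

Set
$$m=\lceil8L\rceil,\qquad\rho=4\sqrt L,\qquad n=\Big\lceil\frac1{100(\theta+2\varepsilon)}\Big\rceil,\qquad\ell_1=\lceil400\rho^2\rceil,\qquad\ell_2=\lceil400\rho^2m\rceil.$$
Note that $(n-1)(\theta+2\varepsilon)\le0.01$ and $n\le1/\varepsilon\le e^{m/8}$.

**The test points.** Let $V$ be the dispersed subspace. Split $U_0$ orthogonally as $U\oplus V'\oplus\mathbb Rz$, where $\dim V'=m$ and $\|z\|=1$. Then $\dim U=d_0-m-1\ge16pL$. Choose linear isometries $\iota:\mathbb R^m\to V$ and $\iota':\mathbb R^m\to V'$.

Let $\mathcal U$ and $\mathcal A$ be the spheres of radius $\rho$ in $U$ and in $\mathbb R^m$, each with its uniform probability measure. For $u\in\mathcal U$ and $a,b\in\mathcal A$, define
$$x(u,a,b)=u+\frac{\iota(a-b)}{\sqrt2}+\frac{\iota'(a+b)}{\sqrt2}+\sqrt{R^2-3\rho^2}\;z.$$
This is well defined because $3\rho^2=48L\le R^2$. By the parallelogram law, $x(u,a,b)\in\mathbb S_R$, and the map $(u,a,b)\mapsto x(u,a,b)$ preserves distances.

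When $a=b$, the point is a fixed vector. In general, its component outside $U_0$ lies in $V$ and has squared norm $\|a-b\|^2/2$. Lemma 2.1(b) and dispersion give
$$\mathbb E\|\psi(x(u,a,b))\|^2\le\theta+e^{-\rho^2/16}+\varepsilon=\theta+2\varepsilon\qquad\text{whenever }\|a-b\|\ge\rho/2.\tag{6}$$

**The stacked map.** By (F1), a maximal $\rho$-separated subset of $\mathcal A$ has at least $e^{m/8}$ points. Choose $b_1,\dots,b_n$ from such a set, and define
$$\Psi(u,a)=\big(\psi(x(u,a,b_i))\big)_{i\le n}\in\mathcal H^n,\qquad f_j(u)=\psi(x(u,b_j,b_j)).$$
We claim that for all $u,u'\in\mathcal U$ and $a,a'\in\mathcal A$,
$$\mathbb E\|\Psi(u,a)-\Psi(u',a')\|^2\le2\|u-u'\|^2+2\|a-a'\|^2+0.08.\tag{7}$$
Choose one $b_i$ nearest to $a$ and one nearest to $a'$. By Lemma 2.1(a), each of these one or two blocks contributes at most $\|u-u'\|^2+\|a-a'\|^2+4\varepsilon$. Every other $b_i$ is at distance at least $\rho/2$ from both $a$ and $a'$. By (6), its block contributes at most $4(\theta+2\varepsilon)$. Since $8\varepsilon+4(n-1)(\theta+2\varepsilon)\le0.08$, the claim follows.

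**Polynomial approximation.** Let $\Pi$ be the orthogonal projection, in the variable $u$, onto spherical harmonics of degree less than $\ell_1$. Let $T$ act in the variable $a$ by
$$TF(a)=\int_{\mathcal A}F(a')\,Q(\langle a,a'\rangle)\,da',\qquad Q(t)\propto(1+t/\rho^2)^{\ell_2},$$
normalized so that $T1=1$. Both operators act on vector-valued functions coordinatewise. Define
$$h_j(u)=(\Pi T\Psi)(u,b_j).$$

For a random function $F$ of $u$, write $\|F\|_*=(\mathbb E\|F(u)\|^2)^{1/2}$, with the expectation over both the seed and a uniform $u$. Since $\Pi$ is a contraction,
$$\|J_jf_j-h_j\|_*\le\underbrace{\|J_jf_j-\Psi(\cdot,b_j)\|_*}_{E_1}+\underbrace{\|(I-\Pi)\Psi(\cdot,b_j)\|_*}_{E_2}+\underbrace{\|(\Psi-T\Psi)(\cdot,b_j)\|_*}_{E_3}.$$

**Bounding $E_1$.** The $j$-th block of the difference vanishes, and (6) applies to the others. So $E_1^2\le(n-1)(\theta+2\varepsilon)\le0.01$.

**Bounding $E_2$.** Let $t=1-1/\ell_1$. Draw $u$ uniformly, and draw $\tilde u$ from the Poisson kernel at $u$ with parameter $t$. By (F2), $\mathbb E\|u-\tilde u\|^2=2\rho^2(1-t)=2\rho^2/\ell_1$. If $F=\sum_iF_i$ is the harmonic expansion of a square-integrable function, then
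$$\mathbb E\|F(u)-F(\tilde u)\|^2=2\sum_i(1-t^i)\|F_i\|_{L^2}^2\ge\|(I-\Pi)F\|_{L^2}^2,$$
because $t^{\ell_1}\le1/2$. Apply this to $F=\Psi(\cdot,b_j)$ and average over the seed. By (7),
$$E_2^2\le4\rho^2/\ell_1+0.08\le0.09.$$

**Bounding $E_3$.** For uniform $a'\in\mathcal A$, the variable $y=\|b_j-a'\|^2/(4\rho^2)$ has the $\mathrm{Beta}(\frac{m-1}2,\frac{m-1}2)$ law. The weight $Q(\langle b_j,a'\rangle)$ is proportional to $(1-y)^{\ell_2}$. Under this weight, $y$ has the $\mathrm{Beta}(\frac{m-1}2,\frac{m-1}2+\ell_2)$ law, whose mean is at most $m/(2\ell_2)$. By Jensen's inequality and (7),
$$E_3^2\le4\rho^2m/\ell_2+0.08\le0.09.$$

Combining the three estimates,
$$\mathbb E\|J_jf_j(u)-h_j(u)\|^2\le(0.1+0.3+0.3)^2=0.49.\tag{8}$$

**Bounding the dimension.** Fix the seed. The quantity $\langle w_l,x(u,a,b)\rangle$ is affine in $(u,a,b)$, and $\|x(u,a,b)\|$ is constant. Hence there are unit vectors $\alpha_l\in U$ and $\beta_l\in\mathbb R^m$, and bounded Borel maps $H_l:[-\rho,\rho]^2\to\mathcal H^n$, such that
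$$\Psi(u,a)=\sum_{l=1}^MH_l\big(\langle\alpha_l,u\rangle,\langle\beta_l,a\rangle\big).$$
The same $\alpha_l$ and $\beta_l$ serve all $n$ blocks, because changing $b$ only adds a constant to $\langle w_l,x(u,a,b)\rangle$.

By (F2), $\Pi T$ is integration over $(u',a')$ against $Z(\langle u,u'\rangle)\,Q(\langle a,a'\rangle)$, where $Z$ is a polynomial of degree less than $\ell_1$. Put $t=\langle\alpha_l,u\rangle$, and condition a uniform $u'$ on $\langle\alpha_l,u'\rangle=t'$. Then
$$\langle u,u'\rangle=tt'+\zeta\sqrt{(\rho^2-t^2)(\rho^2-t'^2)},$$
where $\zeta$ is distributed as a coordinate of a uniform unit vector in $U\cap\alpha_l^\perp$. The odd moments of $\zeta$ vanish. So the conditional mean of $Z(\langle u,u'\rangle)$ is a polynomial in $t$ of degree less than $\ell_1$.

The same argument applies to $Q$ and $\beta_l$, with degree at most $\ell_2$. Integrating against $H_l$ and summing over $l$, we obtain vectors $c_{l,i,i'}\in\mathcal H^n$ with
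$$(\Pi T\Psi)(u,a)=\sum_{l=1}^M\sum_{i=0}^{\ell_1-1}\sum_{i'=0}^{\ell_2}\langle\alpha_l,u\rangle^i\langle\beta_l,a\rangle^{i'}c_{l,i,i'}.$$
All values of $h_1,\dots,h_n$ therefore lie in a subspace of dimension at most
$$D=M\ell_1(\ell_2+1)\le CML^3.$$

**Conclusion.** The points $x(u,b_j,b_j)$ are fixed vectors. For independent uniform $u,u'$, (F1) gives
$$\Pr\big[\|u-u'\|<\sqrt{2L}\big]\le\Pr\big[\|u-u'\|<\rho\big]\le e^{-\dim U/8}\le\varepsilon^{2p}.$$
By Lemma 2.1(c), $\mathbb E\|f_j(u)\|^2\ge1-\varepsilon\ge0.99$ and $\mathbb E\langle f_j(u),f_j(u')\rangle^{2p}\le(3\varepsilon)^{2p}$. In view of (8), Lemma 3.2 applies and yields
$$CML^3\ge\frac{np}{100\varepsilon^2}\ge\frac p{10^4(\theta+2\varepsilon)\varepsilon^2}.$$
This is the first assertion. For the second, apply the first to the deterministic map with $p=\lfloor d_0/(32L)\rfloor\ge d_0/(64L)$. ∎

### Proof of Corollary 3.5

The upper bound follows from Theorem 3.1. For the lower bound, let $m=\lceil8L\rceil$, let $G=O(m)$ act on the first $m$ coordinates, and let $q$ be its Haar measure. By (F1), the span of these coordinates is $\varepsilon$-dispersed. Also $d_0=d-m\ge d/2\ge32L$. Since $\mathbb S_R\subset B_R$, Theorem 3.4 applies. ∎

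### Proof of Theorem 3.6

**From kernels to collisions.** Let $\Lambda=\sqrt{2L}\,\{0,1,\dots,d\}^d$. As $2L\le d$, this set lies in $B_{d^2}$. For a distribution $\nu$ on $G$, put $\pi_\nu(x,y)=\Pr_{g,g'\sim\nu}[gx=g'y]$. On $\Lambda\times\Lambda$ we have $0\le K_\nu-\pi_\nu\le\varepsilon$, and hence
$$|\pi_{\hat q}-\pi_q|\le2\varepsilon.\tag{9}$$
Taking $x=y$ with distinct coordinates gives
$$\max_g\hat q(g)\ge\sum_g\hat q(g)^2\ge\tfrac9{16}-2\varepsilon\ge\tfrac12.$$
A left translation of $\hat q$ changes neither $K_{\hat q}$ nor the size of the support. So we may assume $\hat q(\mathrm{id})\ge1/2$.

Let $\lambda=1/(2d(d-1))$ be the $q$-mass of one transposition. For $y\ne x$ in $\Lambda$, at most one transposition sends $x$ to $y$. Therefore $q\{g:gx=y\}\le\lambda$ and $\pi_q(x,y)\le2\lambda\le\varepsilon$. By (9),
$$\hat q\{g:gx=y\}\le2\pi_{\hat q}(x,y)\le6\varepsilon.$$

For $S\subset[d]$, let $a_\nu(S)$ be the $\nu$-probability that a permutation moves only points of $S$. Let $x_S$ have $i$-th coordinate $0$ for $i\in S$, and $i\sqrt{2L}$ otherwise. Then $a_\nu(S)=\nu\{g:gx_S=x_S\}$. For both $\nu=q$ and $\nu=\hat q$,
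$$0\le\pi_\nu(x_S,x_S)-a_\nu(S)^2=\sum_{y\ne x_S}\nu\{g:gx_S=y\}^2\le6\varepsilon.$$
Using (9) and $a_q(S)+a_{\hat q}(S)\ge1$, we conclude that
$$|a_{\hat q}(S)-a_q(S)|\le8\varepsilon\qquad\text{for all }S\subset[d].\tag{10}$$

**From collisions to a graph.** With $S=\emptyset$, (10) gives $|\hat q(\mathrm{id})-3/4|\le8\varepsilon$. Let $\eta$ be the $\hat q$-mass of the permutations that move at least three points. For a uniformly random $S$, we have $\mathbb E\,a_q(S)=13/16$, while
$$\mathbb E\,a_{\hat q}(S)\le\hat q(\mathrm{id})+\tfrac14\big(1-\hat q(\mathrm{id})\big)-\tfrac\eta8\le\tfrac{13}{16}+6\varepsilon-\tfrac\eta8.$$
So (10) implies $\eta\le112\varepsilon$.

Define a symmetric matrix $\Delta$ by $\Delta_{ii}=0$ and $\Delta_{ij}=\hat q((i\,j))-\lambda$ for $i\ne j$. Put $\Phi(S)=\mathbf 1_S^\top\Delta\mathbf 1_S$. The preceding bounds give $|\Phi(S)|\le2(8+8+112)\varepsilon=256\varepsilon$. Moreover,
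$$2\,\mathbf 1_S^\top\Delta\mathbf 1_{S'}=\Phi(S\cup S')+\Phi(S\cap S')-\Phi(S\setminus S')-\Phi(S'\setminus S).$$
Writing sign vectors as differences of indicators, we obtain
$$\|\Delta\xi\|_1\le2048\,\varepsilon\qquad\text{for all }\xi\in\{\pm1\}^d.\tag{11}$$

**Counting edges.** Let $N$ be the size of the support of $\hat q$. If $N\ge d^2/100$, part (a) follows from $d\ge\varepsilon^{-2}$. Assume otherwise.

Let $N_i$ be the number of transpositions in the support that move $i$, and let $\delta_i$ be their total mass. Taking $\xi=\mathbf 1$ in (11) gives $\sum_i|\delta_i-1/(2d)|\le2048\varepsilon$. For small $\varepsilon$, at most $d/4$ indices therefore have $\delta_i<1/(4d)$. Since $\sum_iN_i\le2N$, at most $d/4$ indices have $N_i>8N/d$.

At least $d/2$ indices remain. For each of them, the $N_i$ entries of the row $\Delta_i$ that correspond to the support sum to $\delta_i-N_i\lambda\ge1/(8d)$. By Cauchy–Schwarz,
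$$\|\Delta_i\|_2\ge\frac1{8d}\sqrt{\frac d{8N}}.$$
For a uniform sign vector $\xi$, Khintchine's inequality now gives $\mathbb E\|\Delta\xi\|_1\ge c\sqrt{d/N}$. Comparing with (11) proves (a).

**Part (b).** For some realization of $g_1,\dots,g_r$, the conditional expected uniform error is at most $\varepsilon$. Given this realization, the mean of $\langle\psi_{RF}(x),\psi_{RF}(y)\rangle$ is $K_{\hat q}(x,y)$, where $\hat q$ is the empirical distribution of the $g_i$. Jensen's inequality and (a) give $r\ge cd/\varepsilon^2$.

For the bound on $s$, fix a realization $\psi$ of $\psi_{RF}$ with uniform error at most $\varepsilon$. A greedy choice gives at least $2^d/(d+1)^4\ge e^{d/2}$ points of $\sqrt{2L}\,\{0,1\}^d$ at mutual Hamming distance at least 5. Two transpositions alter at most four coordinates. Hence $K(x,y)\le\varepsilon$ for distinct points of this set, while $9/16\le K(x,x)\le1$.

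Let $u,u'$ be independent and uniform on the set, and let $p=\lfloor d/(4L)\rfloor$, so that $\Pr[u=u']\le\varepsilon^{2p}$. Then $\mathbb E\|\psi(u)\|^2\ge1/2$. As in Lemma 2.1(c), Minkowski's inequality gives $\mathbb E\langle\psi(u),\psi(u')\rangle^{2p}\le(3\varepsilon)^{2p}$. Lemma 3.2, with $n=1$, $f_1=h_1=\psi$ and $D=2s$, yields $s\ge cd/(\varepsilon^2L)$. ∎
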